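\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\medskip {\noindent\bf Proof:}}{$\parallel$ \medskip}
\newenvironment{rema}{{\noindent\bf Remark:}}{$\parallel$ \smallskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RC}{\mathcal{R}}

\begin{document}

\title{The Price of Exact Distribution-Free Coverage for the Median:
Nothing to Second Order under H\"older Smoothness, and a Sharp Constant under Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence region (CR) for the median is called exact if its coverage equals $1-\alpha$ for every continuous distribution. We construct data-adaptive randomized CRs that are exact at every sample size, and we determine how short exact CRs can be in two settings. First, let the log quantile density be H\"older of order $\beta>1$ with constant $R$ near $1/2$, under a bound on its slope and a mild tail bound. Relative to the randomized sign interval, the minimax expected length is
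$1-\{\gamma_\beta/2+o(1)\}(R^2n)^{-1/(2\beta+1)}$,
where $\gamma_\beta\in(0,\infty)$ is given by a variational formula. The lower bound holds for all regions that are valid merely on this smooth class. It is attained by exact CRs tuned to $(\beta,R)$, and by their convex hulls. Distribution-free coverage thus costs nothing at this order. Second, consider symmetric densities that are positive at the center and have finite Fisher information and a finite moment of some positive order. One sequence of exact CRs has, at every such density, the smallest limiting expected length possible for exact location-equivariant CRs. This limit is below that of the sign interval unless the density is Laplace.
\end{abstract}

\section{Introduction and Motivation}
\label{sect-intro}

The median is one of the few parameters having a confidence interval whose coverage is known exactly without assumptions on the shape of the population. In the nonparametric measurement error model (NMEM) one observes
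$$X_i=\Delta+\epsilon_i,\qquad i=1,\ldots,n,$$
where the errors are independent and identically distributed (IID) with a continuous distribution of median zero. Inverting the sign test gives an interval for $\Delta$ bounded by two order statistics \cite{Tho36}.

Pe\~na and Kim \cite{PenKim} asked which confidence regions (CRs) have the smallest expected Lebesgue content in this model. They required coverage for all continuous distributions, but allowed the content to be judged on a subclass. Equivariance under increasing transformations reduces a CR to a union of spacings $[X_{(k)},X_{(k+1)})$ whose index set does not depend on the data. They found the best index set for a given distribution, and showed that under symmetry it yields the randomized sign interval, which we denote by $\Gamma_S$. They also proposed estimating the best index set from the sample. In their simulations this shortened the region but lowered its coverage.

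Two questions remain. Can a CR adapt to the sample with no loss of coverage? If it can, how does it compare with the best CR available to someone who is willing to \emph{assume} that the distribution lies in the subclass? The gap between the two is the price of distribution-free coverage.

We fix some notation. Let $F$ be the distribution function of the $X_i$ and $Q$ its quantile function, so that $\Delta=Q(1/2)$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and let $\nu$ be Lebesgue measure. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. Regions may depend on an independent randomizer, and $I\{\theta\in\Gamma\}$ is assumed jointly measurable.

\begin{defn}
A region $\Gamma$ is \emph{valid on} a class $\mathfrak F$ if $P_F\{\Delta\in\Gamma\}\ge1-\alpha$ for all $F\in\mathfrak F$. It is an \emph{exact CR} if $P_F\{\Delta\in\Gamma\}=1-\alpha$ for all continuous $F$.
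\end{defn}

\begin{defn}
If $q=Q'$ exists at $1/2$ and $q_0=q(1/2)>0$, the \emph{relative content} of $\Gamma$ is
$$\RC[\Gamma;F]=\frac{\sqrt n}{zq_0}\,E_F\,\nu(\Gamma).$$
\end{defn}

With this normalization $\RC[\Gamma_S;F]\to1$ for the distributions studied below. Our regions have the form
$$\Gamma=\{\theta:\ |T_\theta-S_\theta|\le c(S_\theta)\},\qquad
\Phi(s+c(s))-\Phi(s-c(s))=1-\alpha .$$
Here $T_\theta$ is the randomized sign statistic on the normal scale. The shift $S_\theta$ is computed from equal numbers of observations on the two sides of $\theta$. This balancing makes $\Gamma$ exact while letting $S_\theta$ use almost the whole sample.

The main result is Theorem \ref{theo-smooth}. It concerns distributions for which $\log q$ is H\"older of order $\beta>1$ with constant $R$ near $1/2$, subject to slope and tail bounds. The minimax relative content over this class is
$$1-\{\gamma_\beta/2+o(1)\}\,(R^2n)^{-1/(2\beta+1)},$$
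\emph{whether the competing regions must be exact or need only be valid on the class}. Smoothing has long been known to improve on the sample median at second order \cite{Rei80,Fal84}. The theorem shows that a CR can collect the whole minimax gain from smoothing without relying on smoothness for its coverage. The gain is worth on the order of $n^{2\beta/(2\beta+1)}$ observations.

Theorem \ref{theo-sym} treats symmetric densities that are positive at the center and have finite Fisher information and some finite moment. Here the gain is of first order. We find the smallest limiting relative content of exact location-equivariant CRs, and one procedure attains it at all these densities. At the normal distribution with $\alpha=.05$ the limit is about $0.9$.

Section \ref{sect-exact} develops the exact CRs. Sections \ref{sect-smooth} and \ref{sect-sym} treat smooth and symmetric distributions. Section \ref{sect-review} reviews related work, and Section \ref{sect-conc} contains concluding remarks.

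\section{Development of Exact Adaptive CRs}
\label{sect-exact}

\subsection{Balanced Subsamples}

Let $b(\cdot)$ and $\mathfrak B(\cdot)$ be the mass and distribution functions of the binomial $(n,1/2)$ law. With $U$ an independent uniform variable on $(0,1)$, put
$$B_\theta=\sum_{i=1}^nI\{X_i\le\theta\},\qquad
T_\theta=\Phi^{-1}\{\mathfrak B(B_\theta-1)+Ub(B_\theta)\}.$$
Then $T_\Delta$ is standard normal for every continuous $F$. The function $c$ of Section \ref{sect-intro} is even and smooth, and $c'(s)=\tanh\{sc(s)\}$. Hence
\begin{equation}
\label{c-facts}
|c'|<1,\qquad c(s)\le z+|s|,\qquad c(s)=z+zs^2/2+O(s^4).
\end{equation}

Fix $K>0$, and let $m\ge0$ be the largest integer with $\mathfrak B(m-1)\le\Phi(-z-2K)$. Hoeffding's inequality and the bound $\Phi(-x)\ge e^{-(x+2)^2/2}$, $x\ge0$, give
\begin{equation}
\label{m-bound}
0\le n-2m\le(z+2K+2)\sqrt n .
\end{equation}
When $m\le B_\theta\le n-m$, the \emph{balanced subsample} $Z_\theta$ consists of the first $m$ observations that are at most $\theta$ and the first $m$ that exceed $\theta$. ``First'' refers to the index $i$; the data may be randomly permuted beforehand. Let $S_\theta\in[-K,K]$ be any measurable function of $\theta$, of $Z_\theta$, and of auxiliary data independent of $(X_1,\ldots,X_n,U)$. Define
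\begin{equation}
\label{region}
\Gamma=\{\theta:\ m\le B_\theta\le n-m,\ \ |T_\theta-S_\theta|\le c(S_\theta)\}.
\end{equation}

For $p=F(\theta)\in(0,1)$, let $a_n(p,s)=P\{|T_\theta-s|\le c(s)\}$, which depends on $(F,\theta)$ only through $p$. Let $S^*_\theta$ be the shift computed from two independent samples of size $m$, drawn from the conditional laws of $X_1$ given $X_1\le\theta$ and given $X_1>\theta$.

\begin{theo}
\label{theo-exact}
For the region (\ref{region}), $P_F\{\theta\in\Gamma\}=E\,a_n(F(\theta),S_\theta^*)$. In particular, $\Gamma$ is an exact CR for every $n$ and every choice of the shift.
\end{theo}

\begin{proof}
Condition on $U$ and on the indicators $I\{X_i\le\theta\}$. For every pattern of indicators with $m\le B_\theta\le n-m$, the conditional law of $S_\theta$ is the law of $S^*_\theta$. In computing $P_F\{\theta\in\Gamma\}$ we may therefore replace $S_\theta$ by a copy of $S^*_\theta$ independent of $(B_\theta,U)$.

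If $|s|\le K$ and $|T_\theta-s|\le c(s)$, then $|T_\theta|\le z+2K$ by (\ref{c-facts}). By the definition of $m$, this implies $m\le B_\theta\le n-m$. So after the replacement the condition on $B_\theta$ can be dropped, which proves the formula. Finally, $a_n(1/2,s)=1-\alpha$ for all $s$.
\end{proof}

\subsection{Expected Content}

For $\Lambda>2$ let $I_\Lambda=[1/2-1/\Lambda,1/2+1/\Lambda]$. We use the tail condition
\begin{equation}
\label{tail}
|Q(u)-\Delta|\le\Lambda q_0\{u(1-u)\}^{-\Lambda},\qquad0<u<1.
\end{equation}
It holds for large $\Lambda$ if $E|X_1|^a<\infty$ for some $a>0$. Put $p_t=1/2+t/(2\sqrt n)$, write $S(t)$ for $S^*_\theta$ at $\theta=Q(p_t)$, and let
$$A(t,s)=\Phi(s+c(s)-t)-\Phi(s-c(s)-t).$$

\begin{lemm}
\label{lemm-content}
Suppose that $K\le\log n$, that (\ref{tail}) holds, and that $Q$ is continuously differentiable with $0<q\le3q_0$ on $I_\Lambda$. Then
\begin{equation}
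\label{outer}
E_F(X_{(n-m+1)}-X_{(m)})^2=O(q_0^2)
\end{equation}
and
$$\RC[\Gamma;F]=\frac1{2z}\int_{|t|\le4\log n}E\,A(t,S(t))\,\frac{q(p_t)}{q_0}\,dt+O(n^{-1/2}\log^4n),$$
with constants depending only on $\alpha$ and $\Lambda$.
\end{lemm}

\begin{proof}
Since $m/n\to1/2$, the beta variables $F(X_{(m)})$ and $F(X_{(n-m+1)})$, and their complements to one, have bounded negative moments of each fixed order for large $n$. So (\ref{tail}) gives (\ref{outer}).

We have $\Gamma\subset[X_{(m)},X_{(n-m+1)})$. By (\ref{m-bound}) and Hoeffding's inequality, this interval lies in $\{Q(p_t):|t|\le4\log n\}$ except with probability $O(e^{-\log^2n})$. By (\ref{outer}) and the Cauchy--Schwarz inequality, the part of $\Gamma$ outside that range is negligible. For the remaining part, use $E\nu(\Gamma)=\int P\{\theta\in\Gamma\}d\theta$, Theorem \ref{theo-exact}, and $d\theta=q(p_t)dt/(2\sqrt n)$.

It remains to replace $a_n$ by $A$. The event $\{T_\theta\le x\}$ has the form $\{B_\theta+U\le x_n\}$. Cram\'er's moderate deviation theorem at $p=1/2$ gives $(2x_n-n)/\sqrt n=x+O(n^{-1/2}\log^3n)$ for $|x|\le z+2\log n$. The Berry--Esseen theorem at $p=p_t$ then gives $a_n(p_t,s)=A(t,s)+O(n^{-1/2}\log^3n)$, uniformly for $|s|\le K$ and $|t|\le4\log n$.
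\end{proof}

When $S_\theta\equiv0$, the region (\ref{region}) includes each spacing with the same probability as $\Gamma_S$. The two therefore have the same expected content.

\section{Optimal CRs Focused on Smooth Distributions}
\label{sect-smooth}

\subsection{The Minimax Content}

Fix $\beta>1$ and $R>0$. Let $d$ be the largest integer strictly below $\beta$, and let
$$[g]_\beta=\sup_{w\ne w'}\frac{|g^{(d)}(w)-g^{(d)}(w')|}{|w-w'|^{\beta-d}}.$$
The class $\mathfrak F=\mathfrak F(\beta,R,\Lambda)$ consists of the continuous $F$ that satisfy (\ref{tail}) and for which $\eta=\log q$ is $d$ times differentiable on $I_\Lambda$, with $|\eta'|\le\Lambda$ and $[\eta]_\beta\le R$ there. It is invariant under changes of location and scale, and it increases with $\Lambda$. By Taylor's formula, $\eta',\ldots,\eta^{(d)}$ are uniformly bounded and $\eta'$ is equicontinuous over the class. Put
$$h=(R^2n)^{-1/(2\beta+1)},\qquad\delta=(nh)^{-1/2}=Rh^\beta .$$
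Both $\delta$ and $n^{-1/2}$ are $o(h)$, even after multiplication by any power of $\log n$.

The constant in our theorem comes from a white noise problem. Let $Y=\zeta+\xi$, where $\xi$ is standard white noise on $\Re$ and $\zeta$ belongs to $\mathcal H=\{\zeta:[\zeta]_\beta\le1\}$. Write $\ip gy=\int gy$, let $\|\cdot\|$ be the $L^2$ norm, and let $v(w)=\mathrm{sign}(w)$. Step functions will always have bounded support and rational break points. A \emph{rule} is a function
$$\psi(y)=\Psi(\ip{g_1}y,\ldots,\ip{g_k}y),$$
where $\Psi$ and all its derivatives are bounded, and the $g_i$ are step functions orthogonal to all polynomials of degree at most $d$. The rules form a vector space $\mathcal S$. Let $\partial_g\psi$ be the derivative of $\psi$ in the direction $g$, and define
\begin{equation}
\label{gamma}
G(\psi,\zeta)=E\{2\,\partial_v\psi(Y)-\psi(Y)^2\},\qquad
\gamma_\beta=\sup_{\psi\in\mathcal S}\ \inf_{\zeta\in\mathcal H}G(\psi,\zeta).
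\end{equation}

\begin{theo}
\label{theo-smooth}
Let $\beta>1$ and $R>0$. Then $0<\gamma_\beta<\infty$, and the following hold for every $\Lambda>2$.
\begin{itemize}
\item[(i)] Every sequence of regions $\Gamma_n$ that are valid on $\mathfrak F$ satisfies
$$\sup_{F\in\mathfrak F}\RC[\Gamma_n;F]\ge1-\gamma_\beta h/2-o(h).$$
\item[(ii)] There are exact, location- and scale-equivariant CRs $\Gamma_n^*$, depending only on $(\alpha,\beta,R)$, such that
$$\sup_{F\in\mathfrak F}\RC[\Gamma_n^*;F]\le1-\gamma_\beta h/2+o(h).$$
Their convex hulls, which are intervals valid for all continuous $F$, satisfy the same bound.
\item[(iii)] $\RC[\Gamma_S;F]=1+o(h)$ uniformly on $\mathfrak F$.
\end{itemize}
\end{theo}

The source of the gain is simple. Balancing gives equal mass to the two sides of $\theta$. If $\theta$ is not the median, this puts a jump at $\theta$ into an otherwise smooth density. The sign of the jump indicates on which side the median lies, and the shift spends more of $\alpha$ on the appropriate tail of the sign test.

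We establish three lemmas before proving the theorem.

\subsection{Construction from Block Spacings}

Fix a rule $\psi$. Choose integers $N$ and $L$ such that its step functions vanish outside $[-L,L]$ and are constant on the cells $((j-1)/N,j/N)$. Take $K=1$ and $r=\lfloor nh/N\rfloor$. Let $Z_1^+<Z_2^+<\cdots$ and $Z_1^->Z_2^->\cdots$ be the upper and lower halves of $Z_\theta$, and form the block spacings
$$D_{\pm j}=|Z^\pm_{1+jr}-Z^\pm_{1+(j-1)r}|,\qquad j=1,\ldots,LN.$$
Let $\hat Y_\theta$ be the step function equal to $\delta^{-1}\log D_{\pm j}$ on $\pm((j-1)/N,j/N)$. Denote by $\Gamma^\psi$ the region (\ref{region}) with
$$S_\theta=\sqrt h\,\psi(\hat Y_\theta),$$
truncated to $[-1,1]$. If $n$ is too small to form the blocks, take $S_\theta=0$. Neither provision matters for large $n$. The region $\Gamma^\psi$ is an exact CR and a union of spacings. It is location- and scale-equivariant, since rules ignore additive constants.

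\begin{lemm}
\label{lemm-upper}
For $F\in\mathfrak F$, write $\eta(1/2+hw)=P(hw)+\delta\zeta_{n,F}(w)$ for $|w|\le L$, where $P$ is the Taylor polynomial of degree $d$. Extend $\zeta_{n,F}$ to a member of $\mathcal H$ by keeping its $d$th derivative constant beyond $\pm L$. Then, uniformly on $\mathfrak F$,
$$\RC[\Gamma^\psi;F]=1-(h/2)\,G(\psi,\zeta_{n,F})+o(h).$$
\end{lemm}

\begin{proof}
All error terms below are uniform on $\mathfrak F$. Let $W_i^\pm$, $i\le m$, be independent uniform variables. For every $p=p_t$, realize the two conditional samples as $Q(p-pW_i^-)$ and $Q(p+(1-p)W_i^+)$, and let $\hat Y(t)$ be the resulting step function. The order statistics of the $W_i^\pm$ used in the blocks are $O(h)$, except on an event of probability smaller than any power of $n$. We ignore this event, which is permissible since $A$ is bounded.

\emph{Dependence on $t$.} An upper block spacing equals
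$$(1-p)\int_{y}^{y'}q(p+(1-p)x)\,dx,$$
where $y<y'$ are $O(h)$ and do not depend on $p$. By the equicontinuity of $\eta'$, moving $p$ from $1/2$ to $p_t$ changes its logarithm by $tn^{-1/2}\{-1+\eta'(1/2)/2+o(1)\}$. For a lower block, $-1$ is replaced by $+1$. Thus, for $|t|\le4\log n$ and on $[-L,L]$,
$$\hat Y(t)=\hat Y(0)-\sqrt h\,t\,v+\mbox{constant}+o(\sqrt h\,|t|).$$
With $\psi$ and $\partial_v\psi$ evaluated at $\hat Y(0)$, it follows that
$$S(t)=\sqrt h\,\psi-ht\,\partial_v\psi+o(h(1+t^2)),\qquad S(t)^2=h\psi^2+o(h(1+t^2)).$$

For $|s|\le1$ we have $A(t,s)=A_0(t)-sA_0'(t)+s^2A_2(t)+O(|s|^3e^{-|t|})$. Here $A_0=A(\cdot,0)$, and the coefficients decay faster than $e^{-|t|}$. The identity $\int A(t,s)dt=2c(s)$ and (\ref{c-facts}) give $\int A_0=2z$ and $\int A_2=z$. Also $\int A_0'=0$ and $\int tA_0'(t)dt=-2z$. Since $q(p_t)/q_0=1+O(n^{-1/2}\log n)$, Lemma \ref{lemm-content} yields
\begin{equation}
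\label{expansion}
\RC[\Gamma^\psi;F]=1-(h/2)\,E\{2\,\partial_v\psi(\hat Y(0))-\psi(\hat Y(0))^2\}+o(h).
\end{equation}

\emph{The law of $\hat Y(0)$.} If a block occupies $[1/2+x,1/2+x']$ on the probability scale, its log spacing is
$$\log(x'-x)+\log\int_0^1\exp\eta(1/2+x+(x'-x)y)\,dy .$$
The joint law of the first terms does not depend on $F$. By the gamma representation of uniform spacings, these terms, centered by a common constant and divided by $\delta$, converge to independent normal variables with mean $0$ and variance $N$. This is the law of the cell averages of $\xi$.

The second term is Lipschitz in $(x,x')$. The pair $(x,x')$ differs from $h$ times the endpoints of its cell by $O_P(\sqrt{h/n})=o_P(\delta)$. We may therefore use the nonrandom endpoints. The second term then equals
$$\log(\mbox{average of }e^P)+\delta\,(\mbox{cell average of }\zeta_{n,F})+O(\delta h+\delta^2).$$
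Over an interval with midpoint $\bar x$ and length $l$, the logarithm of the average of $e^P$ is $P(\bar x)+lP_1(\bar x,l)$, where $P_1$ has uniformly bounded derivatives. For $l=h/N$ and $\bar x=O(h)$, this is a polynomial of degree at most $d$ in $\bar x$, up to an error $O(h^{d+2})=o(\delta)$. The values of such a polynomial at the midpoints are the cell averages of a polynomial of degree at most $d$. Each $g_i$ annihilates them.

Consequently the vector $(\ip{g_i}{\hat Y(0)-\zeta_{n,F}})_i$ converges in law to $(\ip{g_i}\xi)_i$, uniformly on $\mathfrak F$. The integrand in (\ref{expansion}) is bounded and Lipschitz, so its expectation is $G(\psi,\zeta_{n,F})+o(1)$.
\end{proof}

\begin{lemm}
\label{lemm-hull}
Replacing $\Gamma^\psi$ by its convex hull increases the relative content by $O(n^{-1/2}\log n)$, uniformly on $\mathfrak F$.
\end{lemm}

\begin{proof}
Consider the points $(i,F(X_i))$. A rectangle is the product of an interval of indices and a subinterval of $[0,1]$. Its area $a$ is the expected number of points in it. By Bernstein's inequality and a union bound over a grid, with probability $1-O(n^{-4})$ every rectangle contains $a+O(\sqrt{a\log n}+\log n)$ points. The exceptional event is negligible by (\ref{outer}), so assume these bounds hold.

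Let $\theta<\theta'$ satisfy $m\le B_\theta\le B_{\theta'}\le n-m$. Put $p=F(\theta)$, $p'=F(\theta')$ and $k=B_{\theta'}-B_\theta+\log n$. Then $p$ and $p'$ are $1/2+o(1)$, and $n(p'-p)=O(k)$. Let $n_\theta\ge m$ be the index of the $m$th observation exceeding $\theta$. At most $k$ observations with index in $(n_\theta,n_{\theta'}]$ exceed $\theta'$. Hence $n_{\theta'}-n_\theta=O(k)$.

Let $p+y$ and $p'+y'$ be corresponding upper block endpoints for $\theta$ and $\theta'$, on the probability scale. Both $y$ and $y'$ are $O(h)$. The rectangles $[1,n_\theta]\times(p,p+y]$ and $[1,n_{\theta'}]\times(p',p'+y']$ contain equally many points. The difference of their indicators is a signed sum of three rectangles of total area $O(k+n|y-y'|)$. Therefore
$$|n_\theta y-n_{\theta'}y'|=O\left(\sqrt{(k+n|y-y'|)\log n}\right),$$
which gives $n|y-y'|=O(hk+\sqrt{k\log n})$. The lower blocks are handled in the same way. All blocks have length of exact order $h$ on the probability scale, and $\eta$ is Lipschitz. So each $\log D_{\pm j}$ changes by $O((hk+\sqrt{k\log n})/(nh))$, and
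$$|S_{\theta'}-S_\theta|=O\left((hk+\sqrt{k\log n})/\sqrt n\right).$$

On the other hand, $b(\cdot)$ is at least a constant multiple of $n^{-1/2}$ on $[m,n-m]$. Hence $T_{\theta'}-T_\theta\ge C_1(B_{\theta'}-B_\theta)/\sqrt n$ for some $C_1>0$. By (\ref{c-facts}) there is then a $C_2$ such that, for large $n$, both functions $T-S\pm c(S)$ are larger at $\theta'$ than at $\theta$ whenever $B_{\theta'}-B_\theta\ge C_2\log n$.

Thus a point lying between two points of $\Gamma^\psi$, and separated from each by at least $C_2\log n$ observations, belongs to $\Gamma^\psi$. The points added by the hull are covered by two intervals containing $O(\log n)$ observations each. Their measure is $O(q_0n^{-1}\log n)$.
\end{proof}

\subsection{A Nearly Least Favorable Prior}

Let $\lambda$ be the density proportional to $(1-a^2/M^2)^{10}$ on $[-M,M]$. Its Fisher information $I(\lambda)$ is a constant times $M^{-2}$. Let $v_0(w)=u_0(w/\ell)$, where $u_0$ is a fixed smooth, odd, nondecreasing function equal to $v$ outside $[-1,1]$. Put $v_1=v-v_0$. Then $[v_0]_\beta=O(\ell^{-\beta})$ and $\|v_1\|^2\le2\ell$. For a random $\zeta$ independent of $\xi$, with $\ip{v_1}\zeta$ bounded, define
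$$\mathcal J=E\left[\{E(\ip{v_1}\xi\mid Y)\}^2\right]=\|v_1\|^2-E\,\Var(\ip{v_1}\zeta\mid Y).$$
The equality holds because $\ip{v_1}\zeta+\ip{v_1}\xi$ is observed.

\begin{lemm}
\label{lemm-prior}
We have $0<\gamma_\beta<\infty$. For each $\varepsilon>0$ there are $M$, $\ell$, and a random $\zeta$ with finitely many values $\zeta_j\in C_c^\infty(\Re)$, such that
$$\max_j\sup_{|a|\le M}[\zeta_j+av_0]_\beta<1\qquad\mbox{and}\qquad\mathcal J+I(\lambda)\le\gamma_\beta+\varepsilon .$$
\end{lemm}

\begin{proof}
Since $v$ is not a polynomial, some step function $g$ is orthogonal to the polynomials of degree at most $d$ and has $\ip gv=1$. The quantity $\ip g\zeta$ is bounded on $\mathcal H$. Hence a small positive multiple of $\arctan\ip gy$ has $\inf_{\mathcal H}G>0$, so $\gamma_\beta>0$.

Suppose that a random $\zeta$ has an independent summand $av_0$ with $a\sim\lambda$. Integration by parts, in $\xi$ and in $a$ respectively, gives
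\begin{equation}
\label{parts}
E\,\partial_{v_1}\psi(Y)=E\{\psi(Y)\ip{v_1}\xi\},\qquad
|E\,\partial_{v_0}\psi(Y)|\le\{I(\lambda)E\psi(Y)^2\}^{1/2}.
\end{equation}
Take $\zeta=av_0$, with $\ell$ so large that $M[v_0]_\beta\le1$. Then (\ref{parts}) shows that $\gamma_\beta\le(\|v_1\|+\sqrt{I(\lambda)})^2<\infty$.

Now choose $M$ so that $I(\lambda)$ is small. Put $x=M[v_0]_\beta$, and choose $\ell$ so that $x$ and $x\ell$ are small. This is possible because $\beta>1$. We build the prior in four steps.

\emph{Step 1: duality.} Let $\mathcal H_0$ consist of the members of $\mathcal H$ whose Taylor polynomial of degree $d$ at $0$ vanishes. Rules ignore such polynomials, so $\mathcal H$ may be replaced by $\mathcal H_0$ in (\ref{gamma}). The set $\mathcal H_0$ is compact under locally uniform convergence, so the priors on it form a compact convex set. The prior mean of $G$ is continuous and affine in the prior, and concave in $\psi$. Under these conditions the supremum and minimum can be interchanged \cite{Fan53}. We obtain a prior with $EG(\psi,\zeta)\le\gamma_\beta$ for all $\psi\in\mathcal S$.

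Add to $\zeta$ an independent $av_0$ with $a\sim\lambda$. The inequality persists, because a translate of a rule is a rule. Optimizing over multiples of $\psi$ gives $|E\partial_v\psi|\le(\gamma_\beta E\psi^2)^{1/2}$. Let $\mathcal G$ be the $\sigma$-field generated by all rules applied to $Y$. The rules are dense in $L^2(\mathcal G)$, so (\ref{parts}) yields
\begin{equation}
\label{invariant}
E\left[\{E(\ip{v_1}\xi\mid\mathcal G)\}^2\right]\le\left(\sqrt{\gamma_\beta}+\sqrt{I(\lambda)}\right)^2.
\end{equation}

\emph{Step 2: a diffuse polynomial.} Choose step functions $e_0,\ldots,e_d$ biorthogonal to $1,w,\ldots,w^d$. Up to null sets, the $\sigma$-field of $Y$ is generated by $\mathcal G$ and the vector $(\ip{e_i}Y)_i$. Add to $\zeta$ an independent polynomial whose coefficient vector is uniform on $[-H,H]^{d+1}$. This translates $(\ip{e_i}Y)_i$ by that vector, and leaves $\mathcal G$, $\xi$ and $[\zeta]_\beta$ unchanged. As $H\to\infty$, the joint law comes within $o(1)$ in total variation of a law under which $(\ip{e_i}Y)_i$ is independent of $(\mathcal G,\xi)$.

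For a bounded variable $D$, the quantity $E[\{E(D\mid Y)\}^2]$ is Lipschitz in total variation. Indeed, it is the supremum of $E\{2D\varphi(Y)-\varphi(Y)^2\}$ over $|\varphi|\le\sup|D|$. Truncating $\ip{v_1}\xi$ changes $\sqrt{\mathcal J}$ by at most the $L^2$ truncation error. So for large $H$, $\mathcal J$ exceeds the right side of (\ref{invariant}) by as little as we wish. Fix such an $H$.

\emph{Step 3: compact support.} At this stage $[\zeta]_\beta\le1+x$ and $|\zeta^{(i)}(w)|\le C(1+|w|)^{\beta-i}$ for $i\le d$, with $C$ nonrandom. Let $\chi(w)=\chi_0(\varepsilon'\log(1+w^2))$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Then $|\chi^{(i)}(w)|\le C_i\varepsilon'(1+|w|)^{-i}$ for $i\ge1$.

We claim that $[\chi\zeta]_\beta\le1+x+O(\varepsilon')$. In the Leibniz formula for $(\chi\zeta)^{(d)}$, each term $\chi^{(i)}\zeta^{(d-i)}$ with $i\ge1$ has derivative $O(\varepsilon'(1+|w|)^{\beta-d-1})$. Its H\"older constant of order $\beta-d$ is thus $O(\varepsilon')$. For the remaining term and $|w|\le|w'|$,
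\begin{eqnarray*}
|\chi\zeta^{(d)}(w')-\chi\zeta^{(d)}(w)|&\le&(1+x)|w'-w|^{\beta-d}\\
&&+\ O(\varepsilon')(1+|w|)^{\beta-d}\log\left(1+\frac{|w'-w|}{1+|w|}\right).
\end{eqnarray*}
The bound $\log(1+y)\le y^{\beta-d}/(\beta-d)$ now proves the claim.

Choose $\varepsilon'$ so that $[\chi\zeta]_\beta\le1+2x$ and $\chi=1$ on $[-\ell,\ell]$. Replace $\zeta$ by $\vartheta\chi\zeta$, where $\vartheta=1-4x$. The seminorm condition holds, since $\vartheta(1+2x)+x<1$. The new observation can be simulated from the old one as $\vartheta\chi Y+(1-\vartheta^2\chi^2)^{1/2}\xi'$, with $\xi'$ an independent white noise. Also, $\ip{v_1}\zeta$ is just multiplied by $\vartheta$. Its expected posterior variance is therefore at least $\vartheta^2$ times the old one. So $\mathcal J$ increases by at most $(1-\vartheta^2)\|v_1\|^2\le16x\ell$.

\emph{Step 4: finite support.} The values of $\zeta$ now form a totally bounded subset of $L^2$. Round $\zeta$ to a finite net in this set and mollify the net points. The seminorm bound is preserved. The change in $\zeta$ can be made uniformly small in $L^2$. Then $\ip{v_1}\zeta$, and the conditional law of $Y$ in total variation, change arbitrarily little. Hence so does $\mathcal J$.
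\end{proof}

\subsection{Proof of the Minimax Theorem}

We now prove Theorem \ref{theo-smooth}.

\begin{proof}
Part (iii) is Lemma \ref{lemm-upper} with $\psi=0$. For (ii), choose rules $\psi_i$ with $\inf_{\mathcal H}G(\psi_i,\cdot)\ge\gamma_\beta-1/i$. By Lemmas \ref{lemm-upper} and \ref{lemm-hull}, there are $n_1<n_2<\cdots$ such that, for $n\ge n_i$, the hull of $\Gamma^{\psi_i}$ has relative content at most $1-\gamma_\beta h/2+h/i$ on $\mathfrak F(\beta,R,i+2)$. Take $\Gamma_n^*=\Gamma^{\psi_i}$ for $n_i\le n<n_{i+1}$, and use $\psi=0$ for $n<n_1$.

For (i), fix $\varepsilon>0$ and take the objects of Lemma \ref{lemm-prior}. Draw $a\sim\lambda$ and the index $j$ independently. Let the sample $\mathbf X$ come from the density
$$f_{a,j}(x)=\exp\{\delta g(x/h)-\omega_{a,j}\},\quad|x|\le1/2,\qquad g=av_0+\zeta_j,$$
where $\omega_{a,j}$ is the normalizing constant. The estimates below are uniform in $(a,j)$. We have $f_{a,j}=1+O(\delta)$, so $\Delta=O(\delta)$ and $q_0=1+O(\delta)$.

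\emph{Membership in $\mathfrak F$.} Put $y(w)=Q(1/2+hw)/h$. Then $y(0)=O(\delta/h)=o(1)$ and $y'=\exp\{\omega_{a,j}-\delta g(y)\}$. So $y(w)-w$ tends to zero with all its derivatives on compact sets. Since $g$ is constant on each side beyond a fixed compact set, $g\circ y-g$ vanishes outside a fixed compact set. Hence $[g\circ y]_\beta\le[g]_\beta+o(1)<1$. Now $\eta(1/2+hw)=\omega_{a,j}-\delta g(y(w))$, so $[\eta]_\beta\le\delta h^{-\beta}=R$ and $\eta'=O(\delta/h)$. Condition (\ref{tail}) is immediate. These distributions thus belong to $\mathfrak F$ for large $n$.

\emph{The likelihood.} Put
$$I_0=1-h\int(1-v_0^2),\quad I_1=1-h\int(1-vv_0),\quad
\tau=\frac a{\sqrt h},\quad\hat\tau=\frac1{I_0\sqrt n}\sum_{i=1}^nv_0(X_i/h).$$
If $X$ is uniform on $[-1/2,1/2]$, then $g(X/h)=a\,v(X)$ outside an event of probability $O(h)$. So the third cumulant of $g(X/h)$ is $O(h)$, and its mean does not depend on $a$. Since $n\delta^2=1/h$, the cumulant expansion gives
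$$n\omega_{a,j}=\frac{a^2I_0}{2h}+a\ip{v_0}{\zeta_j}+C_{n,j}+O(\delta),$$
where $C_{n,j}$ does not depend on $a$. The posterior density of $\tau$ given $(\mathbf X,j)$ is therefore proportional to
\begin{equation}
\label{posterior}
\lambda(\sqrt h\,\tau)\exp\left\{-I_0(\tau-\hat\tau)^2/2-\sqrt h\,\tau\ip{v_0}{\zeta_j}\right\}\{1+O(\delta)\}.
\end{equation}
Also $E(\hat\tau\mid a,j)=\tau+O(\sqrt h)$. By Hoeffding's inequality, $|\hat\tau-\tau|\le\log n$ except with probability smaller than any power of $n$. Let $\hat a=\sqrt h\,\hat\tau$ and $\Omega=\{|\hat a|\le M-h^{1/10}\}$. The form of $\lambda$ gives $P(\Omega^c)=O(h^{11/10})$.

\emph{The median.} Write $\mu=\mu_j(\tau)=2\sqrt n\,\Delta$. Differentiating $F(\Delta)=1/2$ gives
$$\frac{\partial\Delta}{\partial a}=\frac{\delta\,E\{v(X_1-\Delta)v_0(X_1/h)\}}{2f_{a,j}(\Delta)}=\frac\delta2\{I_1+O(\delta)\}.$$
At $a=0$, direct expansion gives $\Delta=(\delta h/2)\{\ip v{\zeta_j}+O(\delta)\}$. Since $|\tau|\le M/\sqrt h$ and $\delta=o(h)$,
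\begin{equation}
\label{median}
\mu_j'(\tau)=I_1+O(\delta),\qquad\mu_j(\tau)=I_1\tau+\sqrt h\,\{\ip v{\zeta_j}+o(1)\}.
\end{equation}

\emph{The posterior of the median.} Work on $\Omega$, and let $\lambda_i$ be the $i$th derivative of $\log\lambda$ at $\hat a$. Then $\lambda_i=O(h^{-i/10})$. For $|\tau-\hat\tau|\le\log n$, the quadratic Taylor expansion of $\log\lambda(\sqrt h\,\tau)$ about $\hat\tau$ has error $O(h^{6/5}\log^3n)$. Other values of $\tau$ have negligible mass in (\ref{posterior}), because $\lambda(\hat a)$ is at least a constant multiple of $h$. So (\ref{posterior}) is within $o(h)$ in total variation of the normal law with
$$\mbox{mean}\ \ \hat\tau+\sqrt h\,\frac{\lambda_1-\ip{v_0}{\zeta_j}}{I_0-h\lambda_2}
\qquad\mbox{and variance}\ \ \frac1{I_0-h\lambda_2}.$$
By (\ref{median}) and the change of variables formula, replacing $\mu_j(\tau)$ by $\mu_j(\hat\tau)+I_1(\tau-\hat\tau)$ costs a further $O(\delta\log^2n)=o(h)$ in total variation.

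Given $(\mathbf X,j)$, the law of $\mu$ is thus within $o(h)$ of a normal law. Its mean is $\mu_*+\sqrt h\{\ip{v_1}{\zeta_j}+o(1)\}$, where $\mu_*$ does not depend on $j$. Its variance is
$$I_1^2/(I_0-h\lambda_2)=1-h\|v_1\|^2+h\lambda_2+o(h).$$
The means differ by $O(\sqrt h)$ as $j$ varies. By Taylor expansion of the normal density, any mixture of these laws is within $O(h^{3/2})$ of the normal law having the mixture's mean and variance. We conclude that, uniformly on $\Omega$, the law of $\mu$ given $\mathbf X$ is within $o(h)$ in total variation of a normal law with standard deviation
\begin{equation}
\label{sigma}
\sigma=1-(h/2)\left\{\|v_1\|^2-\lambda_2-\Var(\ip{v_1}{\zeta_j}\mid\mathbf X)\right\}+o(h).
\end{equation}

Next we average (\ref{sigma}). On $\Omega\cap\{|\hat\tau-\tau|\le\log n\}$ we have $\lambda_2=(\log\lambda)''(a)+o(1)$. Hence
$$E(\lambda_2;\Omega)\to\int(\log\lambda)''\lambda=-I(\lambda).$$
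Revealing $a$ can only decrease the expected posterior variance of $\ip{v_1}{\zeta_j}$. For fixed $a$ and under $f_{a,i}$, the central limit theorem applies to the log likelihood ratios of $j$ against $i$. They are asymptotically normal with means $-\|\zeta_j-\zeta_i\|^2/2$ and covariances $\ip{\zeta_j-\zeta_i}{\zeta_k-\zeta_i}$, as in the white noise model. The posterior variance is a bounded continuous function of these ratios. Fatou's lemma in $a$ therefore gives
$$\liminf E\,\Var(\ip{v_1}{\zeta_j}\mid\mathbf X)\ge E\,\Var(\ip{v_1}\zeta\mid Y).$$
By Lemma \ref{lemm-prior}, it follows that $E(\sigma;\Omega)\ge1-(\gamma_\beta+\varepsilon)h/2-o(h)$.

\emph{From the posterior to content.} If $\Pi$ is normal with standard deviation $\sigma$, the supremum of $\Pi(C)-\phi(z)\nu(C)$ over Borel sets $C$ is
$$\max_{y\ge0}\{2\Phi(y/\sigma)-1-2y\phi(z)\}=1-\alpha-2z\phi(z)\sigma+O((\sigma-1)^2).$$
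On $\Omega$ we have $(\sigma-1)^2=O(h^{8/5})$. Apply this bound to $C=2\sqrt n\,\Gamma_n$, conditionally on the data and the randomizer, and take expectations. Validity on $\mathfrak F$ and $P(\Omega^c)=o(h)$ give
$$1-\alpha-2\sqrt n\,\phi(z)E\nu(\Gamma_n)\le1-\alpha-2z\phi(z)E(\sigma;\Omega)+o(h).$$
Since $q_0=1+o(h)$, the prior mean of $\RC[\Gamma_n;F]$ is at least $1-(\gamma_\beta+\varepsilon)h/2-o(h)$. As $\varepsilon$ was arbitrary, (i) follows.
\end{proof}

\begin{rema}
Suppose $F$ has some finite moment and a positive $C^\infty$ density near its median. If $\beta$ is not an integer, then $F\in\mathfrak F(\beta,R,\Lambda)$ for large $\Lambda$, whatever the value of $R$. So one exact CR improves on $\Gamma_S$ at every such $F$ by a relative amount of order at least $n^{-1/(2\beta+1)}$. Here $\beta$ may be as large as desired.
\end{rema}

\begin{rema}
The equivariant CRs of \cite{PenKim} obtain none of this gain, even if their index set is chosen with knowledge of $F\in\mathfrak F$. The $k$th expected spacing is ${n\choose k}\int F^k(1-F)^{n-k}dx$. For $|k-n/2|\le\sqrt n\log n$ it is at least $q_0\{1-O(n^{-1/2}\log n)\}/n$. A randomized index set of binomial mass at least $1-\alpha$ contains on average at least $z\sqrt n-O(1)$ such indices. Its relative content is therefore at least $1-o(h)$.
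\end{rema}

\begin{rema}
Simple rules already give a gain. For $d=2$, let $g$ take the values $1,-3,3,-1$ on the four unit cells of $[-2,2]$. Then $\ip gv=4$ and $\|g\|^2=20$. Bounded smooth approximations to $\ip gy/5$ have $G(\psi,0)$ arbitrarily close to $4/5$. Apart from this truncation and the rounding of $r$, the shift is
$$S_\theta=\frac r{5\sqrt n}\,\log\frac{D_1^3\,D_{-2}}{D_{-1}^3\,D_2}.$$
When $\zeta_{n,F}\to0$, Lemma \ref{lemm-upper} gives a relative shortening close to $0.4\,r/n$.
\end{rema}

\section{Optimal Exact CRs Focused on Symmetric Distributions}
\label{sect-sym}

Let $\mathfrak D$ be the class of absolutely continuous densities $f$ that are symmetric about zero and satisfy
$$f(0)>0,\qquad I(f)=\int f'^2/f<\infty,\qquad\int|x|^af(x)dx<\infty\ \mbox{ for some }a>0.$$
Write $F_{f,\Delta}$ for the distribution with density $f(\cdot-\Delta)$. Put
$$\rho=\frac{2f(0)}{\sqrt{I(f)}},\qquad\iota=\rho^{-2}-1,\qquad g=\frac{f'}{2f(0)f}+v .$$
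The function $g$ is odd, has $f$-mean zero on each half-line, and satisfies $\int g^2f=\iota$. Hence $\rho\le1$, with equality only for Laplace densities. The number $\rho^2$ is the asymptotic efficiency of the sample median. With $W$ standard normal, define
\begin{equation}
\label{kappa}
\kappa(\rho)=\frac1{2z}\int_{\Re}E\,A(t,-\iota t-\sqrt\iota\,W)\,dt .
\end{equation}

\begin{theo}
\label{theo-sym}
\begin{itemize}
\item[(i)] There are exact location-equivariant CRs $\Gamma_n^{\circ}$, depending only on $\alpha$, such that $\RC[\Gamma_n^\circ;F_{f,\Delta}]\to\kappa(\rho)$ for every $f\in\mathfrak D$ and $\Delta\in\Re$.
\item[(ii)] For any exact CRs $\Gamma_n$, any $f\in\mathfrak D$, and any bounded interval $\Theta$ of positive length,
$$\liminf_{n\to\infty}\frac1{\nu(\Theta)}\int_\Theta\RC[\Gamma_n;F_{f,\Delta}]\,d\Delta\ge\kappa(\rho).$$
For location-equivariant $\Gamma_n$ the bound therefore holds at each $\Delta$.
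\item[(iii)] For $f\in\mathfrak D$, $\RC[\Gamma_S;F_{f,\Delta}]\to1$, and $\kappa(\rho)<1$ unless $f$ is Laplace.
\end{itemize}
\end{theo}

We use the following result (\cite{Bic82}, Lemma 4.1; see also \cite{Sto75}). There is one sequence of estimators of $f'/f$, based on IID samples from $f$, whose $L^2(f)$ error tends to zero in probability for every $f$ with finite Fisher information. We also use Le Cam's third lemma and the differentiability in quadratic mean of such location families (\cite{Vaa98}, Chapters 6 and 7).

\begin{proof}
(i) Set aside $\lfloor\sqrt n\rfloor$ observations and let $\hat\Delta$ be their median. Set aside $J=2\lceil\log n\rceil+1$ further groups of $\lfloor n^{1/4}\rfloor$ observations each. From the residuals about $\hat\Delta$ in group $i$, compute the score estimator above and a positive consistent kernel estimator of $f(0)$. Substitute these in the formula for $g$, take the odd part, and truncate at $\pm n^{1/4}$. Call the result $\hat g_i$.

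Only $o(n)$ observations have been used, so we may write $n$ for the number remaining. Apply (\ref{region}) to them with $K=\log n$ and
$$S_\theta=-\mathrm{median}\{V_{\theta,i}:i\le J\},\qquad
V_{\theta,i}=\frac1{\sqrt n}\sum_{x\in Z_\theta}\hat g_i(x-\theta),$$
truncating $S_\theta$ to $[-K,K]$. For samples too small to be split, use $\Gamma_S$. This region is location-equivariant, and it is exact by Theorem \ref{theo-exact}.

We have $|\hat\Delta-\Delta|\le n^{-1/5}$ except with probability $o(1/n)$. Given such a $\hat\Delta$, the groups are independent. The residuals in each are within $o(1)$ in total variation of a sample from $f$, since their squared Hellinger distance is $O(n^{1/4-2/5})$. Hence $\hat g_i\to g$ in $L^2(f)$ in probability, uniformly over these $\hat\Delta$. Call group $i$ \emph{good} if its $L^2(f)$ error is at most $1/\{10(1+\sqrt\iota)\}$. The probability that more than $J/4$ groups are not good is at most $2^Jo(1)^{J/4}+o(1/n)=o(1/n)$.

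Let $\theta=Q(p_t)$, and let $f_t$ be the equal mixture of the two conditional densities of $X_1-\theta$. Then
$$f_t(x)=\frac{f(x+\theta-\Delta)}{1-tv(x)/\sqrt n},\qquad\theta-\Delta=\frac{t\{1+o(1)\}}{2f(0)\sqrt n}.$$
Differentiability in quadratic mean gives, in $L^2(\Re)$ and uniformly for $|t|\le4\log n$,
\begin{equation}
\label{qmd}
\sqrt{f_t}=\sqrt f\left(1+\frac{tg}{2\sqrt n}\right)+o(|t|/\sqrt n).
\end{equation}

From here on the statistics are computed from the two independent conditional samples that define $S(t)$. Put $V_n=n^{-1/2}\sum g(x-\theta)$. At $t=0$, the oddness of $\hat g_i$ and $g$ shows that $V_{\theta,i}-V_n$ has conditional mean zero given $\hat g_i$. Its conditional variance is at most $\int(\hat g_i-g)^2f$. So the proportion of $i$ with $|V_{\theta,i}-V_n|>\varepsilon$ tends to zero in probability, and $S(0)=-V_n+o_P(1)$.

By (\ref{qmd}), the log likelihood ratio of the centered samples at a fixed $t$, against $t=0$, is $tV_n-t^2\iota/2+o_P(1)$. Le Cam's third lemma shows that $S(t)$ converges in law to $-\iota t-\sqrt\iota\,W$. The integrand in Lemma \ref{lemm-content} thus converges pointwise to that in (\ref{kappa}).

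To dominate it, take $0<t\le4\log n$; negative $t$ is symmetric. For a good group, (\ref{qmd}) and $\sup|\hat g_i|=O(n^{1/4})$ show that $V_{\theta,i}$ has bounded conditional variance. They also show that, for large $n$, its conditional mean is
$$\frac{2m}{\sqrt n}\int\hat g_if_t=t\left\{\int\hat g_igf+o(1)\right\}\ge-t/8 .$$
By Chebyshev's inequality, $V_{\theta,i}<-t/4$ has conditional probability $O(t^{-2})$. If at least $3J/4$ groups are good and $S(t)>t/4$, then this inequality holds for at least $J/4$ good groups. Markov's inequality gives $P\{S(t)>t/4\}\le O(t^{-2})+o(1/n)$. For $s\le t/4$, (\ref{c-facts}) gives $A(t,s)\le\Phi(z-t/2)$. Thus
$$EA(t,S(t))\le C/(1+t^2)+o(1/n),$$
and (i) follows from Lemma \ref{lemm-content} and dominated convergence.

(ii) Let $\pi_n(\mathbf x,\theta)$ be the probability that $\theta\in\Gamma_n$ given the data $\mathbf x$, and put
$$\bar\pi_n(\mathbf x)=\frac1{\nu(\Theta)}\int_\Theta\pi_n(\mathbf x+\theta,\theta)\,d\theta .$$
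By exactness, $\bar\pi_n$ has mean $1-\alpha$ under every continuous distribution with median zero. Let $\mathbf X$ be a sample from $f$. Translating $\Theta$ by $O(n^{-1/2})$ changes $\bar\pi_n$ by $O(n^{-1/2})$. So for each fixed $t_0$, the average in (ii) is at least
$$\frac1{2z}\int_{-t_0}^{t_0}E\,\bar\pi_n\left(\mathbf X-\frac t{2f(0)\sqrt n}\right)dt-o(1).$$

Take a subsequence attaining the lower limit. Along a further subsequence, $\bar\pi_n(\mathbf X)$, $-n^{-1/2}\sum v(X_i)$ and $n^{-1/2}\sum g(X_i)$ converge jointly in law. The last two limits are independent variables $T\sim N(0,1)$ and $V\sim N(0,\iota)$. Let $\pi(T,V)\in[0,1]$ be the conditional mean of the first limit.

Let $g_n$ be $g$ truncated at $\pm n^{1/4}$ and recentered on each half-line. For each $w\in\Re$ and large $n$, $f(1+wg_n/\sqrt n)$ is a density with median zero. Its likelihood ratio converges to $\exp(wV-w^2\iota/2)$. Le Cam's third lemma gives
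$$E\{\pi(T,V)\exp(wV-w^2\iota/2)\}=1-\alpha\quad\mbox{for all }w.$$
By completeness of the normal location family, $E\{\pi(T,V)\mid V\}=1-\alpha$. This is also true when $\iota=0$.

The likelihood ratio of the translated sample converges to $\exp\{t(T+V)-t^2/(2\rho^2)\}$. Apply the third lemma again, integrate in $t$, and let $t_0\to\infty$. The lower limit in (ii) is then at least
\begin{equation}
\label{np}
\frac{\sqrt{2\pi}\,\rho}{2z}\,E\left[\pi(T,V)\exp\{\rho^2(T+V)^2/2\}\right].
\end{equation}
By the Neyman--Pearson lemma applied conditionally on $V$, the almost surely unique minimizer of (\ref{np}) under our constraint is $I\{|T+V|\le c(V)\}$. Under the translation, $(T,V)$ has mean $(t,\iota t)$. Hence the minimum is (\ref{kappa}).

(iii) The first statement follows from Lemma \ref{lemm-content}. The function $I\{|T|\le z\}$ satisfies the constraint and gives the value $1$ in (\ref{np}). If $\iota>0$ it differs from the unique minimizer, so $\kappa(\rho)<1$.
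\end{proof}

\begin{rema}
Regressing $V$ on $T+V$ in (\ref{np}) gives $\kappa(\rho)=\rho^2E(y_W)/z$, where $y_W$ is the unique solution of
$$y=c\left((1-\rho^2)y+\sqrt{1-\rho^2}\,W\right).$$
For the normal density, $\rho^2=2/\pi$, and numerical integration at $\alpha=.05$ gives $\kappa\approx0.9$. By (\ref{c-facts}), $\kappa(\rho)=\rho+O((1-\rho)^2)$ as $\rho\uparrow1$. The efficient Wald interval that assumes symmetry has limiting relative length $\rho$. The price of exactness is thus quadratic in the available gain, in agreement with Theorem \ref{theo-smooth}.
\end{rema}

\section{Brief Review of Related Work}
\label{sect-review}

The formulation used here, with coverage over the whole NMEM and content over a subclass, is due to Pe\~na and Kim \cite{PenKim}. Paul and Kuchibhotla \cite{PauKuc} study the width of the sign interval in regular and irregular cases. They describe the result of \cite{PenKim} as optimality under symmetry among all distribution-free intervals. Theorems \ref{theo-smooth} and \ref{theo-sym} show that the restriction to equivariant regions cannot be dropped from that statement.

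Pratt \cite{Pra61,Pra63} related expected length to the probability of covering false values, and shortened intervals by inverting biased tests. The conditional solution of (\ref{np}) is his acceptance region for a normal mean. Yu and Hoff \cite{YuHof18} keep exact coverage while estimating the division of $\alpha$ between the tails from independent groups of normal data. Selecting a distribution-free test through an independent statistic is also classical; see \cite{Hog75}. The balanced subsample supplies such a statistic within a single nonparametric sample, separately for each candidate median.

Reiss \cite{Rei80} and Falk \cite{Fal84} established the deficiency of sample quantiles relative to smoothed estimators, and \cite{Rei80} also treats confidence intervals. Kaplan and Sun \cite{KapSun17} obtain higher-order gains in size-adjusted power from smoothed estimating equations. The guarantees in these papers are asymptotic and require smoothness. Golubev and Levit \cite{GolLev96} found second-order minimax constants for estimating a smooth distribution function under integrated loss. The link between second-order minimaxity and priors of least Fisher information, which lies behind Lemma \ref{lemm-prior}, appears for a bounded normal mean in \cite{Bic81}. We know of no earlier result in which a region with exact coverage for all continuous distributions attains the second-order bound of a smooth model.

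\section{Concluding Remarks}
\label{sect-conc}

A CR for the median can adapt to the data without losing any coverage, provided the sample is first balanced about each candidate value. Over the H\"older classes of Section \ref{sect-smooth}, the resulting CRs match to second order the best regions that assume smoothness. Over the symmetric class of Section \ref{sect-sym}, they are asymptotically uniformly best among exact location-equivariant CRs.

The coverage statements hold for every $n$, but the content statements are asymptotic, and we have not studied small samples. In Theorem \ref{theo-smooth} the constant $\gamma_\beta$ is not in closed form, and it is attained through a diagonal sequence of rules. The content bound, though not the coverage, depends on the choice of $(\beta,R)$. In Theorem \ref{theo-sym} the lower bound is for exact CRs, so conservative CRs might do somewhat better. We also make no claim that $\Gamma_n^\circ$ is an interval, or that it is short at asymmetric distributions. Computing $\gamma_\beta$ and finding the sharp constant for conservative CRs under symmetry are natural next problems.

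\begin{thebibliography}{99}

\bibitem{Bic81} P.~J. Bickel (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. {\em Ann. Statist.} 9, 1301--1309.

\bibitem{Bic82} P.~J. Bickel (1982). On adaptive estimation. {\em Ann. Statist.} 10, 647--671.

\bibitem{Fal84} M. Falk (1984). Relative deficiency of kernel type estimators of quantiles. {\em Ann. Statist.} 12, 261--268.

\bibitem{Fan53} K. Fan (1953). Minimax theorems. {\em Proc. Natl. Acad. Sci. USA} 39, 42--47.

\bibitem{GolLev96} G.~K. Golubev and B.~Y. Levit (1996). On the second order minimax estimation of distribution functions. {\em Math. Methods Statist.} 5, 1--31.

\bibitem{Hog75} R.~V. Hogg, D.~M. Fisher and R.~H. Randles (1975). A two-sample adaptive distribution-free test. {\em J. Amer. Statist. Assoc.} 70, 656--661.

\bibitem{KapSun17} D.~M. Kaplan and Y. Sun (2017). Smoothed estimating equations for instrumental variables quantile regression. {\em Econometric Theory} 33, 105--157.

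\bibitem{PauKuc} M. Paul and A.~K. Kuchibhotla (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.

\bibitem{PenKim} E.~A. Pe\~na and T. Kim (2018). Median confidence regions in a nonparametric model. arXiv:1811.04140.

\bibitem{Pra61} J.~W. Pratt (1961). Length of confidence intervals. {\em J. Amer. Statist. Assoc.} 56, 549--567.

\bibitem{Pra63} J.~W. Pratt (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. {\em Ann. Math. Statist.} 34, 574--586.

\bibitem{Rei80} R.-D. Reiss (1980). Estimation of quantiles in certain nonparametric models. {\em Ann. Statist.} 8, 87--105.

\bibitem{Sto75} C.~J. Stone (1975). Adaptive maximum likelihood estimators of a location parameter. {\em Ann. Statist.} 3, 267--284.

\bibitem{Tho36} W.~R. Thompson (1936). On confidence ranges for the median and other expectation distributions for populations of unknown distribution form. {\em Ann. Math. Statist.} 7, 122--128.

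\bibitem{Vaa98} A.~W. van der Vaart (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem{YuHof18} C. Yu and P.~D. Hoff (2018). Adaptive multigroup confidence intervals with constant coverage. {\em Biometrika} 105, 319--335.

\end{thebibliography}

\end{document}
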